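# A Simpler and Stronger Approximation for Shallow-Light $k$-Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the Shallow-Light $k$-Steiner Tree problem (SL$k$ST). Given an undirected graph with nonnegative edge costs and lengths, it asks for a cheapest rooted tree that contains at least $k$ terminals and has diameter at most $L$. Khani and Salavatipour gave a polynomial time algorithm whose tree has diameter $O(L\log n)$ and cost $O(\log^2 n)$ times the value of an LP relaxation. We give a short, self-contained proof of their theorem, which also improves both factors to $O(\log k)$ for $k\ge 2$. The algorithm sorts the terminals by their LP values, arranges them greedily in one tree of depth at most $\lceil\log_2 k\rceil$, and selects a subtree by averaging. The only outside tools are linear programming, ordinary shortest paths and flow decomposition.

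## 1 Introduction

We study a network design problem in which each edge has both a cost and a length, and only a prescribed number of the terminals must be connected.

**Shallow-Light $k$-Steiner Tree (SL$k$ST):** An instance consists of an undirected graph $G=(V,E)$ on $n$ vertices, nonnegative rational costs $c(e)$ and lengths $\ell(e)$, terminals $T\subseteq V$, a root $r\in T$, a bound $L>0$ and an integer $k$. A *$k$-Steiner tree* is a tree in $G$ that contains $r$ and at least $k$ terminals, counting $r$. We write OPT for the least cost of a $k$-Steiner tree whose $\ell$-diameter is at most $L$. We assume that such a tree exists and that $k\ge2$, since $k=1$ is trivial. An $(\alpha,\beta)$-approximation returns a $k$-Steiner tree of cost at most $\alpha\cdot\mathrm{OPT}$ and diameter at most $\beta L$.

**Related Work:** For $k=|T|$, Marathe et al. [12] obtained an $(O(\log n),O(\log n))$-approximation by merging terminals in rounds of matchings. Hershkowitz and Huang [10] simplified this by replacing the matchings with random sampling. Gholami and Hajiaghayi [7] recently proved logarithmic bicriteria bounds against an LP for arbitrary terminal pairs, all of which must be connected.

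For general $k$, Hajiaghayi, Kortsarz and Salavatipour [9] gave an $(O(\log^4 n),O(\log^2 n))$-approximation. Khani and Salavatipour [11] improved this to $(O(\log^2 n),O(\log n))$, which is the best earlier bound we know. The tree embeddings of Haeupler, Hershkowitz and Zuzic [8] offer another approach for unit lengths, with the weaker ratio $(O(\log^3 n),O(\log^3 n))$.

The proof in [11] first bounds the integrality gap for $k=|T|$. This step uses an approximation scheme for length-bounded paths, together with duality and half-integrality for a matching LP. It then solves an exponential-size LP for SL$k$ST and, following Bateni and Chuzhoy [2], rounds the terminal variables to powers of two. Each of the $O(\log n)$ resulting classes gets its own tree, which is cut down using a tree decomposition lemma. Treating the classes separately costs the second logarithm.

**Our results:** We prove the following strengthening of Theorem 1 of [11].

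**Theorem 1** *Let $k\ge 2$ and $h=\lceil\log_2k\rceil$. Given a feasible instance of SL$k$ST, one can find in deterministic polynomial time a $k$-Steiner tree of diameter at most $8hL$ and cost at most $8(h+1)\cdot\mathrm{OPT}^*$. Here $\mathrm{OPT}^*\le \mathrm{OPT}$ is the value of the LP relaxation given in Section 2.*

None of the steps of [11] listed above is needed. We build a single tree on the fractionally chosen terminals, in which *the LP value of a parent is at least that of its child*. The LP values then describe a convex combination of rooted subtrees, with average size $k$. One packing inequality bounds the average cost of these subtrees, and two of them can be combined into a solution.

The ingredients have earlier sources:

- Merging in logarithmically many rounds is from [12], and metrics that mix cost with length are used in [8, 13].
- Charging disjoint balls to a flow LP appears in [4, 11]. Packing centers at geometric cost scales, against flows of bounded average length, appears in [7].
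- Attaching terminals in order of decreasing priority is the greedy rule of Charikar, Naor and Schieber [3]. We use the LP values as priorities.
- Guessing the farthest terminal, and extending a small tree by a cheap segment of a large one, come from Garg's $k$-MST algorithm [6] and its exposition in [5].

Our contribution is to combine these so that all LP values are handled in the same $h$ rounds.

## 2 Shallow-Light $k$-Steiner Trees

We begin with the relaxation. A $t$–$r$ flow $f$ is described by two nonnegative arc variables per edge and the usual conservation constraints. Let $f(e)$ be the total flow on $e$ in both directions, and put $c(f)=\sum_e c(e)f(e)$ and $\ell(f)=\sum_e\ell(e)f(e)$. After cycles are discarded, a flow is a nonnegative combination of $t$–$r$ paths whose coefficients sum to its value. For $t=r$, the zero flow counts as a flow of any value.

For $t\in T$, let $b_t$ be the minimum of $c(f)$ over unit $t$–$r$ flows with $\ell(f)\le L$, or $\infty$ if there is no such flow. Each $b_t$ is computed by a linear program. For $s\in T$, a guess for the terminal of the solution with the largest $b$-value, consider the following LP of polynomial size.

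$$
\begin{array}{lllr}
\textbf{LP}(s)\qquad\min & \sum_e c(e)\,x_e\\[2pt]
\qquad\qquad\ \ \text{s.t.} & f_t \text{ is a } t\text{–}r \text{ flow of value } y_t & t\in T & (1)\\
& f_t(e)\le x_e & t\in T,\ e\in E & (2)\\
& \ell(f_t)\le L\,y_t & t\in T & (3)\\
& \sum_{t\in T} y_t=k,\quad y_r=1,\quad y\in[0,1]^T & & (4)\\
& y_s=1,\quad y_t=0 \text{ whenever } b_t>b_s & & (5)
\end{array}
$$

Let $\mathrm{OPT}^*$ be the least value of LP$(s)$ over $s\in T$. (Remark 1 expresses it as the value of a single LP.)

To see that $\mathrm{OPT}^*\le\mathrm{OPT}$, choose exactly $k$ terminals of an optimal tree, including $r$, and let $s$ be one of them with the largest $b$-value. Let $x$ and $y$ be the indicator vectors of the tree and of the chosen terminals. Sending one unit from each chosen terminal along its tree path to $r$ satisfies (1)–(5).

From now on, $(x,y,f)$ is a solution of LP$(s)$ of cost $Z=\mathrm{OPT}^*$. Put
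$$S=\{t\in T: y_t>0\},\qquad B=\max_{t\in S}b_t .$$
By (4), $|S|\ge k$. Constraint (5) is used only to obtain
$$B=b_s\le c(f_s)\le Z. \tag{6}$$

If $B=0$, then for every $t\in S$ the flow defining $b_t$ contains a path of cost $0$ and length at most $L$. In the union of these paths, an $\ell$-shortest-path tree from $r$ satisfies Theorem 1. So we assume $B>0$.

For $1\le j\le h$ define
$$\delta_j=2^{\,j-h}B,\qquad \rho_j(e)=\frac{c(e)}{\delta_j}+\frac{\ell(e)}{L},$$
and let $d_j$ be the shortest-path distance in $G$ under $\rho_j$. The rounding algorithm is shown in Figure 1.

> **Rounding Algorithm**
>
> 1. Order $S$ as $t_1=r,t_2,\dots,t_m$ by nonincreasing $y$-value. Set $N_0=S$.
> 2. For each round $j=1,\dots,h$, start with $N_j=\emptyset$ and scan the terminals $t\in N_{j-1}$ in this order.
>    - If some $v$ already in $N_j$ has $d_j(t,v)\le4$, make one such $v$ the *parent* of $t$, and let $P_t$ be a $\rho_j$-shortest $t$–$v$ path.
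>    - Otherwise add $t$ to $N_j$.
> 3. Let $F$ be the tree on $S$ given by the parent relation. Select a subtree $K$ of $F$ by Lemma 3.
> 4. Return an $\ell$-shortest-path tree from $r$ in the union of the paths $P_t$, $t\in K\setminus\{r\}$.

*Figure 1: Rounding a solution of LP$(s)$.*

The first lemma shows that few terminals survive round $j$, when they are counted by their LP values.

**Lemma 1** *For $1\le j\le h$ we have $\sum_{t\in N_j\setminus\{r\}}y_t\le Z/\delta_j$.*

**Proof.** The set $N_j$ contains $r$, which is scanned first, and its members are at pairwise $d_j$-distance more than $4$. View each edge $e$ as a segment of length $\rho_j(e)$. For $t\in N_j\setminus\{r\}$, let $a_t(e)\in[0,1]$ be the fraction of this segment lying within distance $2$ of $t$, with $a_t(e)=0$ if $\rho_j(e)=0$. These balls of radius $2$ are disjoint, so $\sum_t a_t(e)\le1$ for every $e$.

Every $t$–$r$ path $P$ starts with a portion of $\rho_j$-length $2$ inside the ball of $t$. Hence $\sum_{e\in P}a_t(e)\rho_j(e)\ge2$. Decomposing $f_t$ into paths and then using (2) and (3), we get
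$$
2y_t\;\le\;\sum_e a_t(e)\Big(\frac{c(e)}{\delta_j}+\frac{\ell(e)}{L}\Big)f_t(e)
\;\le\;\frac1{\delta_j}\sum_e a_t(e)\,c(e)\,x_e+y_t .
$$
Subtract $y_t$ and sum over $t\in N_j\setminus\{r\}$. ■

Give each $t\in S\setminus\{r\}$ the *weight* $w_t=c(P_t)$, and put $w_r=0$. The weight of a path or subtree of $F$ is the sum of the weights of its vertices.

**Lemma 2** *Step 2 produces a tree $F$ on $S$, rooted at $r$, in which every parent precedes its children in the order $t_1,\dots,t_m$. Moreover:*

*(a) $F$ has depth at most $h$, and $\ell(P_t)\le4L$ for all $t\ne r$;*

*(b) every path from a vertex of $F$ to $r$ has weight at most $8B$;*

*(c) $\sum_{t\in S}w_ty_t\le 8B+8(h-1)Z$.*

**Proof.** Let $t\in S$. Since $\delta_h=B$, the unit flow defining $b_t$ has total $\rho_h$-length at most $b_t/B+1\le2$. Thus $d_h(t,r)\le2$. It follows that $N_h=\{r\}$, so every other terminal of $S$ receives a parent.

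Suppose $t$ receives its parent in round $j$. The parent precedes $t$ and lies in $N_j$, so it either is $r$ or receives its own parent in a later round. Hence $F$ is a tree, and a path to $r$ uses at most one edge from each round. Also, $\rho_j(P_t)\le4$ gives $\ell(P_t)\le4L$ and $w_t\le4\delta_j$. This proves (a), and (b) follows from $\sum_j\delta_j\le2B$.

A terminal that receives its parent in round $j$ lies in $N_{j-1}\setminus\{r\}$. The total $y$-value of this set is at most $k\le2^h$ when $j=1$, and at most $Z/\delta_{j-1}$ when $j\ge2$, by Lemma 1. Therefore
$$
\sum_{t\in S}w_ty_t\;\le\;4\delta_12^h+\sum_{j=2}^h4\delta_j\frac{Z}{\delta_{j-1}}\;=\;8B+8(h-1)Z. \qquad ■
$$

The last lemma concerns only trees.

**Lemma 3** *Let $F$ be a tree on $t_1,\dots,t_m$, rooted at $t_1$, in which parents precede their children. Let $w\ge0$ be vertex weights such that every path to the root has weight at most $R$. Suppose that $1=y_{t_1}\ge\dots\ge y_{t_m}\ge0$ and that $\sum_ty_t=k$ is an integer. Then one can find in polynomial time a subtree $K$ that contains the root, has at least $k$ vertices, and has weight at most $\sum_tw_ty_t+R$.*

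We first deduce the theorem and then prove the lemma.

**Proof of Theorem 1.** By Lemma 2, we may apply Lemma 3 with $R=8B$. The paths $P_t$ for $t\in K\setminus\{r\}$ form a connected subgraph of $G$ that contains $r$ and at least $k$ terminals. By Lemma 2(c) and (6), its cost is at most
$$
\sum_{t\in K}w_t\;\le\;8(h-1)Z+16B\;\le\;8(h+1)\,\mathrm{OPT}^*. \tag{7}
$$
By Lemma 2(a), each vertex of this subgraph is joined to $r$, inside the subgraph, by a path of length at most $4hL$. So the tree returned in Step 4 has diameter at most $8hL$. We solve $O(n)$ linear programs of polynomial size, and every step of Figure 1 takes polynomial time. ■

**Proof of Lemma 3.** Put $W=\sum_tw_ty_t$. Each prefix $A_i=\{t_1,\dots,t_i\}$ is a subtree containing the root. Let $W_i$ be its weight. The numbers $\lambda_i=y_{t_i}-y_{t_{i+1}}$, where $y_{t_{m+1}}=0$, are nonnegative and sum to $1$, and
$$\sum_{i=1}^m\lambda_i\,(i,W_i)=(k,W).$$
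Thus $(k,W)$ lies in the convex hull of the points $(i,W_i)$ in the plane. Consider the lowest point of this hull with first coordinate $k$. If it is $(k,W_k)$, we return $A_k$. Otherwise it lies on a segment between $(p,W_p)$ and $(q,W_q)$ for some $p<k<q$, and so
$$W_p+\frac{k-p}{q-p}\,(W_q-W_p)\le W. \tag{8}$$

List the $q-p$ vertices of $A_q\setminus A_p$ in depth-first preorder of $F$. Consider the $q-p$ cyclic intervals consisting of $k-p$ consecutive entries of this list. Each entry belongs to exactly $k-p$ of them, so the lightest interval $I$ has weight at most $\frac{k-p}{q-p}(W_q-W_p)$. Let $u$ be the entry at which $I$ starts, and set
$$K=A_p\cup I\cup\{\text{ancestors of }u\}.$$
Then $|K|\ge k$, and by (8) the weight of $K$ is at most $W+R$.

It remains to check that $K$ is closed under taking parents. The only case to consider is a vertex $t\in I$ whose parent $v$ is outside $A_p\cup I$. Since $A_q$ is closed under taking parents, $v$ is on the list, and it comes before $t$. Moving along the list from $v$ to $t$ we enter $I$, which can happen only at $u$. So in preorder $u$ comes after $v$ and no later than $t$. The subtree of $v$ is an interval in preorder and contains $t$. Hence $v$ is an ancestor of $u$, and $v\in K$. ■

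**Remark 1:** By the standard disjunctive construction [1], $\mathrm{OPT}^*$ is the value of one LP of polynomial size. Take a separate copy of LP$(s)$ for each $s\in T$, and add variables $\mu_s\ge0$ with $\sum_s\mu_s=1$. In copy $s$, multiply the constants $1$ and $k$ in (4) and (5) by $\mu_s$. Minimize the total cost of all copies. A copy with $\mu_s>0$ is $\mu_s$ times a solution of LP$(s)$, and every copy has nonnegative cost. So the optimum is $\mathrm{OPT}^*$, attained by setting $\mu_s=1$ for the best $s$.

**Remark 2:** The rounding also applies to the path LP of [11]. A solution of that LP gives a solution of (1)–(4) of no greater cost: set $y_r=1$ and scale down the other $y$-values and the flows as needed. The preprocessing in [11] ensures $B\le2\,\mathrm{OPT}$. The first inequality in (7) then bounds our cost by $O(\log k)$ times the value of that LP, plus $O(\mathrm{OPT})$.

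An additive term of this kind also arises in [11], from the paths that join the pieces to the root, and for that LP it is unavoidable. Join $r$ to a nonterminal $v$ by an edge of cost $1$, and join $v$ to $M$ terminals by edges of cost $1/M$. With unit lengths and $k=L=2$, the preprocessing deletes nothing and every solution costs more than $1$. Yet sending $1/M$ units from each of the $M$ terminals has LP cost $2/M$. Constraint (5) is what allows the whole cost to be charged to an LP value.

## References

[1] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89:3–44, 1998.

[2] M. Bateni and J. Chuzhoy. Approximation algorithms for the directed $k$-tour and $k$-stroll problems. *Proc. APPROX*, 2010.

[3] M. Charikar, J. Naor, and B. Schieber. Resource optimization in QoS multicast routing of real-time multimedia. *IEEE/ACM Transactions on Networking* 12(2):340–348, 2004.

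[4] C. Chekuri, S. Khanna, and J. Naor. A deterministic algorithm for the cost-distance problem. *Proc. SODA*, 232–233, 2001.

[5] F. A. Chudak, T. Roughgarden, and D. P. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming* 100:411–421, 2004.

[6] N. Garg. A 3-approximation for the minimum tree spanning $k$ vertices. *Proc. FOCS*, 302–309, 1996.

[7] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[8] B. Haeupler, D. E. Hershkowitz, and G. Zuzic. Tree embeddings for hop-constrained network design. *Proc. STOC*, 2021. arXiv:2011.06112.

[9] M. Hajiaghayi, G. Kortsarz, and M. R. Salavatipour. Approximating buy-at-bulk and shallow-light $k$-Steiner trees. *Algorithmica* 53(1):89–103, 2009.

[10] D. E. Hershkowitz and R. Z. Huang. Simple length-constrained minimum spanning trees. arXiv:2410.08170, 2024.

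[11] M. R. Khani and M. R. Salavatipour. Improved approximations for buy-at-bulk and shallow-light $k$-Steiner trees and $(k,2)$-subgraph. *Journal of Combinatorial Optimization* 31:669–685, 2016. Preliminary version in *Proc. ISAAC*, 2011.

[12] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. *Journal of Algorithms* 28(1):142–171, 1998.

[13] A. Meyerson, K. Munagala, and S. Plotkin. Cost-distance: two metric network design. *SIAM Journal on Computing* 38(4):1648–1659, 2008.
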